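# A Converse to the Upper Semicontinuity of Weakly Regularized Output Least Squares Optimal Estimators

Claude

*Autonomous unpublished manuscript*

White and Zhou showed that the optimal estimators of a diffusion coefficient form a compact set depending upper semicontinuously on the data. We prove a converse for regularization by the $W^{1,2}$ seminorm with pointwise bounds in dimension $n\ge2$. We construct one source in $W^{-1,2}$ and one Hilbert norm on the observation space $W_0^{1,2}$, arbitrarily close to the usual norm. Every upper semicontinuous mapping from a metric space to the nonempty compact subsets of the Hilbert cube is then realized, up to homeomorphism, by varying the data alone. For the usual norm we realize all countable products of nonempty compact subsets of the line, and we obtain unique estimators with an arbitrarily slow modulus of stability. The source and data may be arbitrarily small. The lower bound on the coefficient is active in all the examples.

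## 1. INTRODUCTION AND PRELIMINARIES

This paper asks which set-valued mappings can occur as the dependence of optimal estimators on their data. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. For $f\in W^{-1,2}$, let $u(a)\in W_0^{1,2}$ be the weak solution of

$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$. Given $0<\mu_0<\mu_1$ and $\beta>0$, the coefficient is estimated from data $z$ by minimizing

$$J(a,z)=\|Cu(a)-z\|_Z^2+\beta\|\nabla a\|^2 \tag{1.2}$$

over

$$Q_{ad}=\{a\in W^{1,2}:\mu_0\le a\le\mu_1\text{ a.e. in }\Omega\}.$$

Here $Z$ is a separable Hilbert space. The set of global minimizers is denoted by $Q(z)$.

White and Zhou [11] call (1.2) a weak regularization and study it under two assumptions.

(A) The linear operator $C:W_0^{1,2}\to Z$ is bounded.

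(B) The data lie in a Hilbert space $Z_0$ that is compactly embedded in $Z$.

They prove that $Q(z)$ is nonempty and weakly compact, and that $z\mapsto Q(z)$ is upper semicontinuous on balls of $Z_0$ for the weak topologies [11, Proposition 1.6, Lemma 2.2, Theorem 2.4]. Stability with an unspecified modulus follows. For regularization in $W^{2,2}$, under smallness and further conditions, they also obtain finiteness of $Q(z)$, Hölder stability, and uniqueness. Our purpose is to show that their conclusions for (1.2) cannot be strengthened in these directions.

Qualitative stability for general Tikhonov functionals is proved in [6]. Quantitative stability for diffusion coefficients is obtained under additional hypotheses in [3, 5], and the $W^{1,2}$ seminorm penalty remains in use in numerical analysis [7]. The closest negative results known to us are those of Pighin [10] and of Christof and Hafemeyer [4]. Pighin finds a target for which a semilinear control problem has at least two global minimizers. Christof and Hafemeyer prove nonuniqueness, and the absence of continuous selections, for weakly continuous nonaffine control-to-state mappings when both the target and the reference control may be chosen. Neither result determines the set of minimizers. Komiya [8] proves a converse of Berge's maximum theorem for convex-valued mappings, but there the objective function may be chosen freely. Here it must have the form (1.2), and only $z$ may vary.

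We take $Z=W_0^{1,2}$ and $C=$ identity, as in [11, Remark 2.9]. The dimension $n\ge2$, the domain, and $\beta,\mu_0,\mu_1$ are arbitrary. The source is constructed, and the lower bound $\mu_0$ is active. We make no claim for observations in $L^2$ or for inactive constraints.

In Section 2 we construct a one-dimensional problem with an arc of global minimizers. In Section 3 we place infinitely many copies of it in $\Omega$ and show that the minimization decouples exactly. Section 4 treats the norm $\|v\|_Z=\|\nabla v\|$. There $Q(z)$ may be a Cantor set or the Hilbert cube (Theorem 4.1), and a unique estimator may have an arbitrarily slow modulus of stability (Theorem 4.2). In Section 5 we make one arbitrarily small change in the inner product of $Z$ and realize every upper semicontinuous mapping with nonempty compact values in the Hilbert cube (Theorem 5.2). For this single problem, the sets $Q(z)$ are, up to homeomorphism, exactly the nonempty compact metric spaces. We also show that this is impossible for $n=1$, and for regularization in $W^{2,2}$ with $n\le3$.

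The construction uses Weierstrass fields and the idea of the classical envelope theorem [2], together with the focusing effect of an oscillating force [9, Section 30]. Global optimality is certified by a test function resembling the adjoint state; compare [1].

We record some preliminary facts. A set-valued mapping $\Phi$ is upper semicontinuous if $\{\nu:\Phi(\nu)\subset O\}$ is open for every open set $O$. For $a,b\in Q_{ad}$, Eq. (1.1) gives

$$\mu_0\|\nabla(u(a)-u(b))\|\le\|(a-b)\nabla u(b)\|. \tag{1.3}$$

Hence $a\mapsto u(a)$ is continuous on $Q_{ad}$ for the $L^1$ metric, which induces the weak $W^{1,2}$ topology on bounded subsets of $Q_{ad}$. Since $J(\cdot,z)$ is constant on $Q(z)$, weak convergence in $Q(z)$ implies convergence of $\|\nabla a\|$. Thus the weak and norm topologies agree on $Q(z)$.

The substitution $a=\mu_0\hat a$, $f=\mu_0^2\beta^{1/2}\hat f$, $z=\mu_0\beta^{1/2}\hat z$ changes $J$ only by the factor $\beta\mu_0^2$. We therefore assume from now on that

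$$\beta=\mu_0=1,\qquad \mu_1=\mu>1.$$

The letters $c$ and $K$ denote positive constants that may change from line to line.

## 2. A ONE-DIMENSIONAL PROBLEM WITH AN ARC OF SOLUTIONS

In this section we consider

$$E(\alpha)=\int_0^L\{\alpha'^2+V(s,\alpha)\}\,ds,\qquad V(s,y)=\Big(\frac\delta y-G(s)\Big)^2, \tag{2.1}$$

for $\alpha\in W^{1,2}(0,L)$ with $1\le\alpha\le\mu$. We shall choose $G$ so that a family of extremals has the constraint $\alpha=1$ as its envelope.

Set $I=[1/2,\mu+1]$ and $w(t)=t^{-5}-t^{-2}$. Then $w'(1)=-3$ and $w''(1)=24$. For $t>1$ we have $-1<w<0$ and

$$w'(t)+3=(1-t^{-3})(3+5t^{-3})>0. \tag{2.2}$$

Fix $r\in(0,1/4)$ such that $1+2r<\mu$ and such that $w'\le-2$ and $w''\ge12$ on $I_0=[1-r,1+r]$. For a small $\varepsilon\in(0,r)$ put

$$\delta=\varepsilon^3,\qquad \kappa=\pi^2\varepsilon^2/4,\qquad t_*=1+\varepsilon,\qquad \alpha_*=1+\varepsilon\varphi,$$

where $\varphi(s)=(1+\cos\pi s)/2$ on $[0,1]$ and $\varphi(s)=0$ for $s\ge1$. The energy along the arc will be prescribed by a function in the class

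$$\mathcal T=\{\Theta\in C^4(I):\ \Theta\ge0,\ \ \Theta=0\text{ on }[1/2,t_*],\ \ \|\Theta\|_{C^4}\le\delta\}.$$

All constants in the estimates below are uniform in $\Theta\in\mathcal T$.

With $m=\delta G$, define extremals $A(\cdot,t)$, $t\in I$, of (2.1) by

$$A_{ss}=\tfrac12V_y(s,A)=\frac{m(s)}{A^2}-\frac{\delta^2}{A^3},\qquad A(0,t)=t,\quad A_s(0,t)=-\tfrac12\Theta'(t). \tag{2.3}$$

We regard (2.3) as an ordinary differential equation in the Banach algebra $C^3(I)$. We first take

$$m=\alpha_*^2\alpha_*''+\delta^2/\alpha_*, \tag{2.4}$$

so that $A(s,t_*)=\alpha_*(s)$.

**LEMMA 2.1.** *If $\varepsilon$ is sufficiently small, there is $s_0>1$, independent of $\Theta$, such that the solution of (2.3), (2.4) exists on $[0,s_0]$, with $A$ and $A_s$ bounded in $C^3(I)$, and has the following properties.*

(i) *On $[0,1]$ we have $A(s,1/2)<1$ and $A_t\ge1/2$. For $1\le s\le s_0$ and $t>t_*$ we have $A_t>0$.*

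(ii) *On $[0,s_0]$ we have $A\ge1/4$, $A(s,1+r)\le1+2r$, and $A(s,\mu+1)\ge\mu+1/2$.*

(iii) *$A_t(s_0,t_*)=0$. At $s=s_0$ we also have $A_{tt}\ge2$ and $A_{st}\le-\kappa$ on $I_0$, and $A_t\ge c$ on $[1+r,\mu+1]$.*

(iv) *Let*

$$X(t)=\int_0^1\frac{ds}{A(s,t)},\qquad Y(t)=-\frac4\varepsilon\int_0^1\frac{\cos\pi s}{A(s,t)}\,ds.$$

*Then $X'<0$ on $I$, and $Y$ is a strictly convex function of $X$.*

*Proof.* All remainders are measured in $C^3(I)$. For $0\le s\le1$, Eq. (2.3) gives

$$A=t+\varepsilon(\varphi-1)t^{-2}+O(\varepsilon^2). \tag{2.5}$$

This proves the assertions on $[0,1]$ in (i) and (ii). It also gives $X=t^{-1}+O(\varepsilon)$ and $Y=t^{-4}+O(\varepsilon)$, and hence (iv).

Substituting (2.5) into (2.3), we find

$$A_{ss}=\varepsilon\varphi''t^{-2}\{1+2\varepsilon\varphi-2\varepsilon(\varphi-1)t^{-3}\}+O(\varepsilon^3).$$

Since $\int_0^1\varphi''=0$ and $\int_0^1\varphi\varphi''=-\pi^2/8$, it follows that $A_s(1,t)=\kappa w(t)+O(\varepsilon^3)$.

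For $s>1$ we have $m=\delta^2$. Thus $A_{ss}=O(\varepsilon^6)$ as long as $A\ge1/4$ and $A$ remains in a fixed ball of $C^3(I)$. Put $\theta=3\kappa(s-1)$. Integration gives

$$A_s=\kappa\{w+O(\varepsilon)\},\qquad A=t+\tfrac13\theta w+O(\varepsilon). \tag{2.6}$$

Since $t+\theta w/3\ge1/3$ for $0\le\theta\le2$, continuation shows that the solution exists and satisfies (2.6) throughout this range.

By (2.6), $A_{st}\le-\kappa$ on $I_0$ and $A_t(s,t_*)=1-\theta+O(\varepsilon)$. Hence $A_t(\cdot,t_*)$ has a unique zero $s_0$ in this range, at $\theta=1+O(\varepsilon)$. The function $A_t(\cdot,t_*)$ solves the equation linearized about $\alpha_*$ with initial values $1,0$, so $s_0$ is independent of $\Theta$. Now (ii) and (iii) follow from (2.2) and (2.6), as does $A_t\ge c$ for $1\le s\le s_0$ and $t\ge1+r$. Finally, for $1\le s\le s_0$ and $t_*<t\le1+r$, we have $A_t(s,t)\ge A_t(s_0,t)>0$. ∎

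We fix such an $\varepsilon$. At time $s_0$ the family has a focal point on the constraint. We next choose $m$ by feedback so that the focal point stays there.

**LEMMA 2.2.** *There are $s_1>s_0$ and $t^*>t_*$, independent of $\Theta$, with the following property. The function $m$ can be defined on $(s_0,s_1]$, uniformly bounded and uniformly Lipschitz, so that*

$$A(s,\tau(s))=1,\qquad A_s(s,\tau(s))=A_t(s,\tau(s))=0 \tag{2.7}$$

*for an increasing $C^1$ function $\tau:[s_0,s_1]\to I_0$ with $\tau(s_0)=t_*$ and $\tau(s_1)\ge t^*$. On $[s_0,s_1]$ we also have $A(s,1+r)<\mu<A(s,\mu+1)$ and, for $t>\tau(s)$,*

$$A_t>0,\qquad A_s^2\le K(A-1). \tag{2.8}$$

*Proof.* Consider pairs $(A,B)\in C^3(I)^2$ in a ball about $(A(s_0,\cdot),A_s(s_0,\cdot))$. By Lemma 2.1 we can choose the radius, independently of $\Theta$, so that throughout the ball

$$A\ge\tfrac18,\qquad A(1+r)<\mu<A(\mu+1),$$

$$A''\ge1\ \text{ and }\ B'\le-\kappa/2\ \text{ on }I_0,\qquad A'\ge c\ \text{ on }[1+r,\mu+1],$$

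and $A'$ has a unique zero $\tau[A]$ in the interior of $I_0$. This zero is a Lipschitz function of $A$. Since third derivatives are bounded on the ball, the functional

$$\mathcal M(A,B)=\left(\frac{\delta^2}{A}+\frac{A^2B'^2}{A''}\right)\bigg|_{t=\tau[A]}$$

is bounded and Lipschitz there. By the Picard–Lindelöf theorem, the system

$$A_s=B,\qquad B_s=\mathcal M(A,B)A^{-2}-\delta^2A^{-3}$$

has a solution in the ball on an interval $[s_0,s_1]$ independent of $\Theta$. Along this solution set $m(s)=\mathcal M(A,B)$ and $\tau(s)=\tau[A]$. Then $m$ is uniformly bounded and uniformly Lipschitz.

The implicit function theorem gives $\tau'=-A_{st}/A_{tt}\ge c$, which provides $t^*$. At $t=\tau(s)$ the choice of $m$ gives $A_{ss}=A_{st}^2/A_{tt}$. Therefore

$$\frac d{ds}A_s(s,\tau(s))=0,\qquad \frac d{ds}A(s,\tau(s))=A_s(s,\tau(s)).$$

Since $A(s_0,t_*)=1$ and $A_s(s_0,t_*)=0$, we obtain (2.7). For $t>\tau(s)$ the bounds on the ball now give $A_t>0$, $A-1\ge c(t-\tau)^2$, and $|A_s|\le K(t-\tau)$. This proves (2.8). ∎

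Extend $\tau$ continuously to $[0,s_1]$ by setting $\tau=t_*$ on $[1,s_0]$ and solving $A(s,\tau(s))=1$ on $[0,1]$. Note that $\tau\le t_*$ on $[0,1]$. Put $L=s_1+1$ and $t_\Theta=\tau(s_1)$. For $t_*\le t\le t_\Theta$ define

$$\alpha_t(s)=A(s,\max\{t,\tau(s)\})\ \text{ on }[0,s_1],\qquad \alpha_t=1\ \text{ on }[s_1,L]. \tag{2.9}$$

Thus $\alpha_t$ follows an extremal until it meets the constraint tangentially, and then stays on the constraint. We have $1\le\alpha_t<\mu$, $\alpha_t(0)=t$, and $\alpha_{t_*}=\alpha_*$. The mapping $t\mapsto\alpha_t$ is continuous and uniformly bounded in $C^1[0,L]$.

**PROPOSITION 2.3.** *Let $G=m/\delta$ on $[0,s_1]$. On $(s_1,L]$ let $G$ be a sufficiently large constant, independent of $\Theta$. There is a number $e_\Theta$ such that*

$$E(\alpha)\ge e_\Theta+\Theta(\alpha(0)) \tag{2.10}$$

*for all $\alpha\in W^{1,2}(0,L)$ with $1\le\alpha\le\mu$. Equality holds if and only if $\alpha=\alpha_t$ for some $t\in[t_*,t_\Theta]$. In particular, $\min E=e_\Theta$.*

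*Proof.* For $s\le s_1$, the function $A(s,\cdot)$ maps $[\tau(s),\mu+1]$ increasingly onto an interval $[1,\mu']$ with $\mu'>\mu$. Define the slope function by $P(s,A(s,t))=A_s(s,t)$. It is continuous, and $P(s,1)=0$ for $s\ge1$. Since $P_y=A_{st}/A_t$, it is locally Lipschitz in $y$ for $y>1$. When $s\le1$ it is Lipschitz up to $y=1$.

For $y>1$ and $s\ne1,s_0$, Eq. (2.3) reads $2P_s=(V-P^2)_y$. Set

$$S(s,y)=2\int_1^yP(s,y')\,dy'.$$

Integrate the preceding identity in $s$ and in $y$, and let the lower limit in $y$ decrease to $1$. We find that $S$ is $C^1$ on each of the three closed strips determined by $0,1,s_0,s_1$, with

$$S_y=2P,\qquad S_s=V-P^2-k(s),\qquad k(s)=V(s,1)-P(s,1)^2.$$

Consequently,

$$\alpha'^2+V(s,\alpha)=(\alpha'-P(s,\alpha))^2+\frac d{ds}S(s,\alpha)+k(s)\quad\text{a.e. on }[0,s_1]. \tag{2.11}$$

Moreover, $S(0,y)=-\Theta(y)$.

It remains to control $S_1(y)=S(s_1,y)$. By (2.8), $|S_1|+S_1'^2\le K(y-1)$ on $[1,\mu]$. Hence

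$$-S_1(\alpha(s_1))=\int_{s_1}^L\frac d{ds}\{(L-s)S_1(\alpha)\}\,ds\le\int_{s_1}^L\{\alpha'^2+K(\alpha-1)\}\,ds.$$

On $(s_1,L]$, for $G$ sufficiently large,

$$V(s,y)-V(s,1)\ge2\delta\mu^{-1}(G-\delta)(y-1)\ge(K+1)(y-1).$$

Put $e_\Theta=\int_0^{s_1}k\,ds+\int_{s_1}^LV(s,1)\,ds$. Combining these inequalities with (2.11), we obtain

$$E(\alpha)\ge e_\Theta+\Theta(\alpha(0))+\int_0^{s_1}(\alpha'-P(s,\alpha))^2ds+\int_{s_1}^L(\alpha-1)\,ds,$$

with equality if $\alpha=1$ on $[s_1,L]$. This proves (2.10). Equality in (2.10) holds exactly when

$$\alpha'=P(s,\alpha)\ \text{ on }[0,s_1],\qquad \alpha=1\ \text{ on }[s_1,L]. \tag{2.12}$$

Each $\alpha_t$ satisfies (2.12). Conversely, let $\alpha$ satisfy (2.12). If $\alpha=1$ on $[1,L]$, backward uniqueness on $[0,1]$ gives $\alpha=\alpha_*$.

Otherwise, take any $s'\ge1$ with $\alpha(s')>1$ and write $\alpha(s')=A(s',t)$ with $t>\tau(s')$. Since $\tau\le\tau(s')$ on $[0,s']$, this extremal stays above $1$ there. Backward uniqueness gives $\alpha=A(\cdot,t)$ on $[0,s']$. In particular, $t=\alpha(0)$ does not depend on $s'$. At the supremum $s''$ of such $s'$ we have $A(s'',t)=1$, so $t=\tau(s'')$. Since $\alpha=1$ after $s''$, we conclude that $\alpha=\alpha_t$. ∎

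We fix $M$, independent of $\Theta$, that bounds $|G|$ and the Lipschitz constant of $G$ on each of the four intervals determined by $0,1,s_0,s_1,L$.

## 3. RADIAL SYMMETRY OF THE OPTIMAL ESTIMATORS

In this section and the next, $n\ge2$ and $\|v\|_Z=\|\nabla v\|$. Let $\gamma\in(0,1]$ be arbitrary. Choose pairwise disjoint closed balls in $\Omega$ with centers $x_j$ and radii $R_j$, $j\ge1$. Choose $\lambda_j>0$ with

$$L(\delta+M)^2\sum_j\lambda_j\le\gamma^2. \tag{3.1}$$

On the shell $D_j=\{r_j<|x-x_j|<R_j\}$ introduce the coordinate

$$s(x)=\frac{\lambda_j}{|S^{n-1}|}\int_{r_j}^{|x-x_j|}\varrho^{1-n}\,d\varrho .$$

Because $n\ge2$, we may choose $r_j>0$ so that $s=L$ on the outer sphere. Let $B_j=\{|x-x_j|<r_j\}$. If $d\omega$ is the normalized measure on $S^{n-1}$, then

$$|\nabla s|^2dx=\lambda_j\,ds\,d\omega\quad\text{on }D_j. \tag{3.2}$$

Let $\Theta_j\in\mathcal T$, and let $G_j,V_j,E_j,e_j,\alpha^j_t$ be the associated objects from Section 2. Let $\sigma_j:[0,L]\to\{-1,1\}$ be step functions, to be chosen below. Define a vector field $F$ and data $z\in W_0^{1,2}$ by

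$$F=\delta\sigma_j(s)\nabla s,\qquad \nabla z=\sigma_j(s)G_j(s)\nabla s\qquad\text{on }D_j, \tag{3.3}$$

with $F=\nabla z=0$ elsewhere. Thus $z$ is a convergent sum of radial functions supported in the chosen balls. Set $f=-\nabla\cdot F$. By (3.1) and (3.2),

$$\|f\|_{-1}\le\gamma,\qquad\|\nabla z\|\le\gamma. \tag{3.4}$$

Suppose that $a\in Q_{ad}$ is radial on every shell, say $a=\alpha_j(s)$ on $D_j$. Then $F/a$ is likewise the gradient of a function in $W_0^{1,2}$. Hence

$$\nabla u(a)=F/a,\qquad J(a,z)=\sum_j\lambda_jE_j(\alpha_j)+\int_{\Omega\setminus\bigcup D_j}|\nabla a|^2dx. \tag{3.5}$$

In particular, $J(1,z)\le\gamma^2$, so every $a\in Q(z)$ satisfies $\|\nabla a\|\le1$.

We shall exclude nonradial minimizers by making the signs $\sigma_j$ oscillate rapidly. This has no effect on $E_j$. For $a\in Q_{ad}$, let $\bar a_j(s)$ be its spherical mean on $D_j$, and put

$$h_j=a-\bar a_j,\qquad W_j(s,y)=\frac\delta{y^2}-\frac{G_j(s)}y,\qquad g_j=W_j(s,a)-W_j(s,\bar a_j).$$

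The gradient of $g_j$ is taken separately on the four subshells determined by $0,1,s_0,s_1,L$.

**LEMMA 3.1.** *There is $K_j\ge1$, independent of $\sigma_j$ and $\Theta_j$, such that every $a\in Q_{ad}$ with $\|\nabla a\|\le1$ satisfies*

$$\int_{D_j}\{|\nabla a|^2+|F/a-\nabla z|^2\}\,dx\ge\lambda_je_j+K_j^{-1}\int_{D_j}|\nabla h_j|^2dx \tag{3.6}$$

*and*

$$\int_{D_j}|\nabla g_j|^2dx\le K_j\int_{D_j}|\nabla h_j|^2dx. \tag{3.7}$$

*Proof.* We drop the index $j$ and take norms over $D_j$. Constants may depend on the shell. Let $\Delta$ be the left side of (3.6) minus $\lambda e$, and note that $|F/a-\nabla z|^2=V(s,a)|\nabla s|^2$.

Apply Proposition 2.3 on almost every ray and use (3.2). With Poincaré's inequality on the sphere, this gives

$$\Delta\ge\|\nabla_{\rm tan}a\|^2\ge c\|h\|^2.$$

Next, $\nabla\bar a$ and $\nabla h$ are orthogonal, $h$ has spherical mean zero, and $V_{yy}$ is bounded. Taylor's formula about $\bar a$ therefore gives

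$$\Delta\ge\lambda(E(\bar a)-e)+\|\nabla h\|^2-K\|h\|^2\ge\|\nabla h\|^2-K\|h\|^2.$$

These two inequalities imply (3.6).

On each subshell,

$$\nabla g=\{W_s(s,a)-W_s(s,\bar a)\}\nabla s+W_y(s,a)\nabla h+\{W_y(s,a)-W_y(s,\bar a)\}\nabla\bar a.$$

Thus $|\nabla g|\le K(|h|+|\nabla h|+|h||\bar a'|)$. We have $\|h\|\le K\|\nabla h\|$ and $\int_0^L\bar a'^2ds\le1/\lambda$. The trace inequality gives

$$\int_{D_j}h^2\bar a'^2dx\le K\Big(\sup_s\int h(s,\omega)^2d\omega\Big)\int_0^L\bar a'^2ds\le K\|\nabla h\|^2.$$

This proves (3.7). ∎

Divide each of the four intervals into a large even number of equal parts, and let $\sigma_j$ alternate on them. The primitive $\hat\sigma_j(s)=\int_0^s\sigma_j$ then vanishes at $0,1,s_0,s_1,L$, and we can arrange that

$$\mu^2K_j\sup\hat\sigma_j^2\le(2K_j)^{-1}. \tag{3.8}$$

*The source $f$ is now fixed. It does not depend on the functions $\Theta_j$.*

For $\mathbf t=(t_j)\in\prod_j[t_*,t_{\Theta_j}]$, define $a_{\mathbf t}$ to equal $\alpha^j_{t_j}(s)$ on $D_j$, $t_j$ on $B_j$, and $1$ elsewhere. The Dirichlet integral of the $j$th piece is at most $K\lambda_j$. Hence $\mathbf t\mapsto a_{\mathbf t}$ is a continuous injection of the compact product into $Q_{ad}$ with the norm topology. It is therefore a homeomorphism onto its image.

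**PROPOSITION 3.2.** *For any $\Theta_j\in\mathcal T$, the data (3.3) satisfy*

$$J(a_{\mathbf t},z)=\min_{Q_{ad}}J(\cdot,z)+\sum_j\lambda_j\Theta_j(t_j) \tag{3.9}$$

*and*

$$Q(z)=\{a_{\mathbf t}:\ t_*\le t_j\le t_{\Theta_j}\text{ and }\Theta_j(t_j)=0\text{ for all }j\}. \tag{3.10}$$

*Proof.* Let $a\in Q(z)$ and $u=u(a)$. For every $p\in W_0^{1,2}$, Eq. (1.1) gives $\int a\nabla u\cdot\nabla p=\int F\cdot\nabla p$. It follows that

$$\begin{aligned}\|\nabla(u-z)\|^2&\ge2\int_\Omega\nabla(u-z)\cdot a\nabla p\,dx-\|a\nabla p\|^2\\&=\|F/a-\nabla z\|^2-\big\|a\big(\nabla p-F/a^2+\nabla z/a\big)\big\|^2.\end{aligned} \tag{3.11}$$

On $D_j$ set

$$p_j=-\int_s^L\sigma_j(s')W_j(s',\bar a_j(s'))\,ds'+\hat\sigma_j(s)g_j.$$

Since $\hat\sigma_j$ vanishes on the boundaries of the subshells, $p_j$ belongs to $W^{1,2}(D_j)$, is zero on the outer sphere, and is constant on the inner one. Extend it by these constant values. On $D_j$,

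$$\nabla p_j=\sigma_jW_j(s,a)\nabla s+\hat\sigma_j\nabla g_j=F/a^2-\nabla z/a+\hat\sigma_j\nabla g_j.$$

By (3.7) and (3.8), $\|\nabla p_j\|^2\le K\lambda_j+\int_{D_j}|\nabla a|^2$ with $K$ independent of $j$. Thus $p=\sum_jp_j$ belongs to $W_0^{1,2}$. Using this $p$ in (3.11) and applying (3.6)–(3.8), we obtain

$$J(a,z)\ge\sum_j\lambda_je_j+\sum_j\frac1{2K_j}\int_{D_j}|\nabla h_j|^2dx.$$

On the other hand, (3.5) and Proposition 2.3 give

$$J(a_{\mathbf t},z)=\sum_j\lambda_j(e_j+\Theta_j(t_j)).$$

Taking every $t_j=t_*$, we see that the minimum is $\sum_j\lambda_je_j$ and that every $h_j$ vanishes. This proves (3.9) and shows that (3.5) applies to $a$.

Each $\bar a_j$ therefore minimizes $E_j$, and $\nabla a=0$ off the shells. By Proposition 2.3, $\bar a_j=\alpha^j_{t_j}$ with $\Theta_j(t_j)=0$. The function $a-a_{\mathbf t}$ has zero gradient in the connected set $\Omega$ and vanishes on the shells, so $a=a_{\mathbf t}$. The reverse inclusion in (3.10) follows from (3.9). ∎

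## 4. SOLUTION SETS AND STABILITY FOR THE USUAL NORM

We now vary the functions $\Theta_j$. This changes the data and nothing else.

**THEOREM 4.1.** *Let $n\ge2$, let $\|v\|_Z=\|\nabla v\|$, and let $f$ be the source of Section 3. For any nonempty compact sets $H_j\subset\mathbb R$, $j\ge1$, there is $z\in W_0^{1,2}$ with $\|\nabla z\|\le\gamma$ such that $Q(z)$ is homeomorphic to $\prod_jH_j$.*

*Proof.* After affine changes of variable we may assume that $t_*\in H_j\subset[t_*,t^*]$. A sum of nonnegative smooth bump functions with sufficiently small coefficients gives $\Theta_j\in\mathcal T$ with zero set $[1/2,t_*]\cup H_j$. The result follows from (3.10). ∎

The next result shows that uniqueness does not bring a rate of stability with it.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1, there are $a^0\in Q_{ad}$ and $\zeta\in C_0^\infty(\Omega)$ with the following property. For every positive function $\rho$ with $\rho(\eta)\to0$ as $\eta\downarrow0$, there is $z_0\in W_0^{1,2}$ with $\|\nabla z_0\|\le\gamma$ such that $Q(z_0)=\{a^0\}$ and*

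$$\|a-a^0\|_{L^1}\ge\rho(\eta)$$

*for all sufficiently small $\eta>0$ and every $a\in Q(z_0+\eta\zeta)$.*

*Proof.* Take every $\Theta_j$ equal to one function $\Theta\in\mathcal T$ that is positive on $(t_*,\mu+1]$, and let $z_0$ be given by (3.3). For $0\le b\le t^*-t_*$, let $a^b=a_{\mathbf t}$ with $\mathbf t=(t_*+b,t_*,t_*,\dots)$. Then $Q(z_0)=\{a^0\}$. Since $\alpha_{t_*}=\alpha_*$, the function $a^0$ does not depend on $\Theta$.

Choose a smooth, nonincreasing, nonconstant function $\chi$ on $[0,L]$ with $\chi(L)=0$, whose derivative is supported in an open subinterval of $(0,1)$ on which $\sigma_1=1$. Let $\zeta$ equal $\chi(s)$ on $D_1$, $\chi(0)$ on $\overline{B_1}$, and zero elsewhere. Put

$$\ell(a)=\int_\Omega\nabla\zeta\cdot\nabla(u(a)-u(a^0))\,dx.$$

By (3.5) and Lemma 2.1(i), there is $c_0>0$, independent of $\Theta$, such that

$$\ell(a^b)=\lambda_1\delta\int_0^1\chi'(s)\Big\{\frac1{A(s,t_*+b)}-\frac1{A(s,t_*)}\Big\}ds\ge c_0b.$$

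By (1.3), there is a continuous strictly increasing function $\varpi$ with $\varpi(0)=0$, also independent of $\Theta$, such that

$$|\ell(a)|\le\varpi(\|a-a^0\|_{L^1})\quad\text{for all }a\in Q_{ad}.$$

Enlarging $\rho$ near zero, we may assume that it is continuous and strictly increasing there. Put $b(\eta)=2\varpi(\rho(\eta))/c_0$. Every positive continuous function on $(t_*,\mu+1]$ has a minorant in $\mathcal T$ that is positive on this interval, again obtained as a sum of bump functions. We may thus choose $\Theta$ so that, for small $\eta$,

$$\lambda_1\Theta(t_*+b(\eta))\le c_0\,\eta\,b(\eta).$$

Up to a term independent of $a$, the functional $J(a,z_0+\eta\zeta)$ equals $J(a,z_0)-2\eta\ell(a)$. Compare $a\in Q(z_0+\eta\zeta)$ with $a^{b(\eta)}$ and use (3.9). This gives

$$\ell(a)\ge c_0b(\eta)-\frac{\lambda_1\Theta(t_*+b(\eta))}{2\eta}\ge\frac{c_0b(\eta)}2=\varpi(\rho(\eta)).$$

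Since $\varpi$ is strictly increasing, the assertion follows. ∎

*Remark* 4.3. The data in Theorem 4.2 lie in the span of $z_0$ and $\zeta$, so (B) holds. Hence the modulus in [11, Corollary 2.6] admits no general rate, even on a two-dimensional space of data. Since $\gamma$ is arbitrary in (3.4), no smallness condition on $\|f\|_{-1}$ and $\|\nabla z\|$ in terms of $\Omega,\beta,\mu_0,\mu_1$ gives finiteness or Hölder stability for (1.2).

*Remark* 4.4. If only finitely many shells are used, then $F$ is bounded and $z$ is Lipschitz. One shell suffices for Theorem 4.2, and finitely many suffice for finite products in Theorem 4.1.

## 5. REALIZATION OF UPPER SEMICONTINUOUS MAPPINGS

Take $\Theta_j=0$ for all $j$. Let $z_*$ be the resulting data, and let $\bar t$ be the common value of $t_{\Theta_j}$. By Proposition 3.2, the minimizers of

$$J_*(a)=\|\nabla(u(a)-z_*)\|^2+\|\nabla a\|^2$$

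are exactly the functions $a_{\mathbf t}$ with $\mathbf t$ in the Hilbert cube $H=[t_*,\bar t]^{\mathbb N}$. Let $\Pi a$ be the sequence of mean values of $a$ over $B_1,B_3,B_5,\dots$. Thus

$$\Pi a_{\mathbf t}=(t_1,t_3,t_5,\dots)\in H.$$

The odd coordinates will describe the prescribed set, and the even ones will serve as slack variables.

With $X$ and $Y$ from Lemma 2.1(iv), define

$$D(t,q)=Y(t)-Y(q)-\frac{Y'(q)}{X'(q)}(X(t)-X(q)),\qquad t,q\in[t_*,\bar t].$$

This function is continuous and nonnegative, and it vanishes exactly when $t=q$. Let $\psi_k:H\to[0,1]$, $k\ge1$, enumerate the functions

$$\xi\mapsto\frac1{N\max D}\sum_{i=1}^ND(\xi_i,q_i),\qquad N\ge1,\quad q_i\in\mathbb Q\cap[t_*,\bar t]. \tag{5.1}$$

**LEMMA 5.1.** *Let $\Phi$ be an upper semicontinuous mapping from a metric space $(T,d)$ to the nonempty compact subsets of $H$. There are $1$-Lipschitz functions $y_k:T\to[0,1]$ such that*

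$$\Phi(\nu)=\{\xi\in H:\psi_k(\xi)\ge y_k(\nu)\text{ for all }k\},\qquad\nu\in T.$$

*Proof.* We use the standard Lipschitz regularization

$$y_k(\nu)=\inf\{\psi_k(\xi')+d(\nu,\nu'):\ \nu'\in T,\ \xi'\in\Phi(\nu')\}.$$

It is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $y_k(\nu)\le\psi_k$ on $\Phi(\nu)$.

Let $\xi\notin\Phi(\nu)$. By compactness and upper semicontinuity, there are $N$ and $\eta>0$ such that the set

$$O=\{\xi'\in H:|\xi_i'-\xi_i|<\eta\text{ for }i\le N\}$$

is disjoint from $\Phi(\nu')$ whenever $d(\nu,\nu')<\eta$. Let $(q_1,\dots,q_N)$ tend to $(\xi_1,\dots,\xi_N)$ in (5.1). The value at $\xi$ tends to zero, while the minimum over the compact set $H\setminus O$ tends to a positive number. Thus, for some $k$,

$$\psi_k(\xi)<\min\Big\{\eta,\ \min_{H\setminus O}\psi_k\Big\}\le y_k(\nu).\qquad∎$$

We can now prove the main result. The source, the norm, and the space $Z_0$ are all chosen before $\Phi$.

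**THEOREM 5.2.** *Let $n\ge2$ and $\gamma\in(0,1]$, and let $f$ be the source of Section 3, so that $\|f\|_{-1}\le\gamma$. There are a Hilbert norm on $Z=W_0^{1,2}$ satisfying*

$$\|\nabla v\|\le\|v\|_Z\le(1+\gamma)\|\nabla v\|$$

*and a Hilbert space $Z_0$ compactly embedded in $Z$ such that problem (1.2), with $C=$ identity, has the following property.*

*For every upper semicontinuous mapping $\Phi$ from a metric space $T$ to the nonempty compact subsets of $H$, there is a Lipschitz mapping $z:T\to Z_0$ with $\|z(\nu)\|_Z\le2\gamma$ such that $(\nu,a)\mapsto(\nu,\Pi a)$ is a homeomorphism of*

$$\{(\nu,a):a\in Q(z(\nu))\}\subset T\times W^{1,2}$$

*onto the graph of $\Phi$. In particular, $\Pi$ maps each $Q(z(\nu))$ homeomorphically onto $\Phi(\nu)$.*

*Proof.* For any bounded measurable function $\chi$ on $[0,L]$, (3.2) and (3.5) give

$$\frac1{\lambda_j\delta}\int_{D_j}\sigma_j(s)\chi(s)\,\nabla u(a_{\mathbf t})\cdot\nabla s\,dx=\int_0^L\frac{\chi(s)}{\alpha_{t_j}(s)}\,ds.$$

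Hence $X(t_j)$ and $Y(t_j)$ are the values at $u(a_{\mathbf t})$ of fixed bounded linear functionals. Let $\hat X$ be an affine function of $X$ that maps $[t_*,\bar t]$ homeomorphically onto $[0,1]$. By (5.1), there are $\ell_k\in W^{-1,2}$ and $c_k\in\mathbb R$ such that

$$\ell_k(u(a_{\mathbf t}))+c_k=\psi_k(\Pi a_{\mathbf t})-\hat X(t_{2k})\qquad\text{for all }\mathbf t\in H. \tag{5.2}$$

Choose $b_k>0$ with $b_k(1+|c_k|+\|\ell_k\|_{-1})\le\gamma2^{-k}$, and set

$$\|v\|_Z^2=\|\nabla v\|^2+\sum_kb_k^2\,\ell_k(v)^2. \tag{5.3}$$

This norm satisfies the stated bounds. For $y\in[0,1]^{\mathbb N}$ define $z[y]\in Z$ by

$$(z[y],v)_Z=\int_\Omega\nabla z_*\cdot\nabla v\,dx+\sum_kb_k^2(y_k-c_k)\ell_k(v),\qquad v\in Z.$$

Then $\|z[y]\|_Z\le\gamma+\gamma^2/3\le2\gamma$. Also $z[y]=z[0]+\sum_ky_k\zeta_k$, where $\zeta_k$ represents $b_k^2\ell_k$ and $\|\zeta_k\|_Z\le4^{-k}$.

The operator

$$(x_0,x_1,\dots)\mapsto x_0z[0]+\sum_{k\ge1}2^kx_k\zeta_k$$

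is Hilbert–Schmidt from $\ell^2$ into $Z$. Let $Z_0$ be its range with the quotient norm. Then $Z_0$ is a Hilbert space compactly embedded in $Z$. It contains every $z[y]$, and

$$\|z[y]-z[y']\|_{Z_0}\le\sup_k|y_k-y_k'|.$$

Given $\Phi$, take the functions $y_k$ of Lemma 5.1 and put $z(\nu)=z[y(\nu)]$. This mapping is Lipschitz into $Z_0$. Expanding the square in (1.2), we find that, up to a term independent of $a$,

$$J(a,z(\nu))=J_*(a)+\sum_kb_k^2\{\ell_k(u(a))+c_k-y_k(\nu)\}^2. \tag{5.4}$$

The right side is at least $\min J_*$. By (5.2), it equals $\min J_*$ exactly when $a=a_{\mathbf t}$ for some $\mathbf t\in H$ and

$$\hat X(t_{2k})=\psi_k(\Pi a_{\mathbf t})-y_k(\nu)\qquad\text{for all }k. \tag{5.5}$$

Fix $\xi=(t_1,t_3,\dots)$. The right side of (5.5) never exceeds $1$. Thus (5.5) can be solved for the even coordinates if and only if $\psi_k(\xi)\ge y_k(\nu)$ for all $k$, that is, if and only if $\xi\in\Phi(\nu)$. The solution is then unique.

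Since $\Phi(\nu)$ is nonempty, the lower bound for (5.4) is attained, and (5.5) describes all of $Q(z(\nu))$. Hence $(\nu,a)\mapsto(\nu,\Pi a)$ is a continuous bijection between the two graphs. Its inverse is continuous because each coordinate $t_{2k}=\hat X^{-1}(\psi_k(\xi)-y_k(\nu))$ is continuous in $(\nu,\xi)$. ∎

**COROLLARY 5.3.** *For the fixed problem of Theorem 5.2, a topological space is homeomorphic to $Q(z)$ for some $z\in Z_0$ if and only if it is nonempty, compact, and metrizable.*

*Proof.* Necessity follows from the results of [11] recalled in Section 1. Conversely, every compact metrizable space embeds in $H$, and we apply Theorem 5.2 with $T$ a single point. ∎

*Remark* 5.4. By (5.4), the norm (5.3) amounts to supplementing the gradient observation with countably many scalar measurements of small weight. We do not know whether Theorem 5.2 holds without them. For the unperturbed norm, the sets that we have realized are those of Theorem 4.1.

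We conclude by showing that both the restriction $n\ge2$ and the weakness of the regularization are needed. The proof is a standard compactness argument.

**PROPOSITION 5.5.** *Let (A) hold. Suppose either that $n=1$, $Q=W^{1,2}$, and $N(a)=\|\nabla a\|^2$, or that $n\le3$, $Q=W^{2,2}$, and $N(a)$ is $\|\nabla a\|^2+\|\nabla^2a\|^2$ or $\|a\|_Q^2$. For any $f\in W^{-1,2}$ and $z\in Z$, the set of minimizers of*

$$\|Cu(a)-z\|_Z^2+N(a)$$

*over $\{a\in Q:1\le a\le\mu\}$ has a bi-Lipschitz embedding into a finite-dimensional space. In particular, it is not homeomorphic to $H$.*

*Proof.* Differentiation of (1.1) shows that the first and second derivatives of $u(a)$ in a direction $h$ are bounded in $W_0^{1,2}$ by $\|f\|_{-1}\|h\|_{L^\infty}$ and $2\|f\|_{-1}\|h\|_{L^\infty}^2$, respectively. Hence the second derivative of $\|Cu(a)-z\|_Z^2$ is bounded in absolute value by $K\|h\|_{L^\infty}^2$.

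Let $h$ be the difference of two minimizers. Comparison with their midpoint gives

$$0\le\tfrac18K\|h\|_{L^\infty}^2-\tfrac14N(h).$$

Thus $\|h\|_Q\le K_0\|h\|_{L^\infty}$, with $K_0$ independent of the two minimizers. In both cases $Q$ embeds compactly in $L^\infty$. There is therefore an orthogonal projection $\Pi_0$ of finite rank in $Q$ such that

$$\|v-\Pi_0v\|_{L^\infty}\le(2K_0)^{-1}\|v\|_Q\quad\text{for all }v\in Q.$$

It follows that $\|h\|_Q\le2K_0\|\Pi_0h\|_{L^\infty}$. Hence $\Pi_0$ is bi-Lipschitz on the set of minimizers. ∎
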